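# $k$-times bin packing with an additive error independent of $k$, and its application to fair electricity distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-times bin packing ($k$BP), every item of a list $D$ must be placed in $k$ different bins of a given capacity, using as few bins as possible. Write $OPT(D_k)$ for the optimum and $OPT(D)$ for the ordinary bin-packing optimum. We give a deterministic algorithm, polynomial in the input size and in $k$, that uses $OPT(D_k)+O(1+\log OPT(D))$ bins. The hidden constant depends neither on $k$ nor on the number of items. Thus the best known additive guarantee for bin packing, due to Hoberg and Rothvoss, holds for every $k$. The earlier error bound for $k$BP was $O(k\log^2 OPT(D))$.

The problem was introduced by Baghel, Ravsky and Segal-Halevi as a way to share a scarce supply of electricity. We determine how large $k$ must be for this purpose in the worst case. To attain a $1-\varepsilon$ fraction of the egalitarian connection time, $k=\Theta(1/\varepsilon)$ is necessary and sufficient, with no restriction on the number $n$ of households. To attain it exactly, the required $k$ is $n^{n/2}2^{-\Theta(n)}$. The previous lower bound was $n-1$.

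## 1 Introduction

When a power station cannot meet the total demand, households have to take turns. Suppose that the supply is $S$, that household $i$ needs $d_i\le S$, and that a household benefits only while its whole demand is delivered. A fair schedule makes the smallest connection time as large as possible. We denote this *egalitarian connection time*, as a fraction of the whole period, by $r_{\max}$.

For example, take four households of demand 1 and a supply of 3. If we split them into two groups, each household is connected for half of the time. If we use four equal time slots and leave out a different household in each, everybody is connected for $3/4$ of the time, which is optimal. The second schedule is better because each household belongs to several groups.

### 1.1 The $k$-times bin-packing problem

Baghel, Ravsky and Segal-Halevi [3] formalized this idea as *$k$-times bin packing*. Households are items, time slots are bins of capacity $S$, and each item must lie in $k$ different bins. A packing with $q$ bins connects everybody for a fraction $k/q$ of the time.

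They proved that some $k\le 2^{-n}(n+1)^{(n+1)/2}$ always attains $r_{\max}$. They asked whether there is a matching lower bound, and how $k$ should be chosen. They also gave an algorithm that uses $OPT(D_k)+O(k\log^2 OPT(D))$ bins.

This guarantee does not show the benefit of a large $k$, because its error grows at the same rate as the optimum. Moreover, $OPT(D)$ is bounded whenever households can be connected for a constant fraction of the time. In that case the error term has the same order as the optimum itself.

### 1.2 Rounding the configuration linear program for $k$BP

The best additive guarantees for bin packing come from rounding a linear program. Very small items are set aside, the number of fractional bins is halved repeatedly, and the small items are added greedily at the end.

Two things go wrong for $k$BP. The halving step of Hoberg and Rothvoss [11] moves bundles of items between bins, which can bring two copies of an item together. Also, small items cannot be set aside, since a single leftover item may need $k$ new bins. Without that step the number of halving rounds is no longer bounded in terms of $OPT(D)$. We overcome both difficulties. Our results are as follows.

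*Exact optimality* **(Section 4).** Some instances with $n$ households attain $r_{\max}$ only when $k\ge n^{n/2}2^{-O(n)}$. This matches the upper bound of [3] up to a factor $2^{O(n)}$.

*Additive approximation* **(Section 5).** Let $LP(D)\le OPT(D)$ be the value of the configuration linear program for one copy of $D$. Our main result is that, for every $D$ and $k$,
$$k\cdot LP(D)\ \le\ OPT(D_k)\ \le\ k\cdot LP(D)+O\bigl(1+\log LP(D)\bigr).$$
A packing that meets the upper bound can be found in time polynomial in the input size and $k$. When $OPT(D)$ is bounded, the algorithm uses $OPT(D_k)+O(1)$ bins.

*Electricity distribution* **(Section 6).** On every instance, $k$BP attains a $1-O(1/k)$ fraction of $r_{\max}$, and this rate is the best possible. Also, with any number $q$ of equal time slots, every household can be connected in at least $q\,r_{\max}-O(1)$ of them.

Section 7 lists open questions. Two auxiliary lemmas are proved in the Appendix.

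## 2 Related Literature

*Additive approximation of bin packing.* Fernandez de la Vega and Lueker [9] introduced linear grouping, and Karmarkar and Karp [12] obtained the additive error $O(\log^2 OPT)$. Eisenbrand, Pálvölgyi and Rothvoss [8] connected the problem to the discrepancy of permutations. Using the partial colouring method of Lovett and Meka [14], Rothvoss [19] obtained $O(\log OPT\log\log OPT)$, and Hoberg and Rothvoss [11] obtained $O(\log OPT)$. We take from these papers the ideas of preserving sorted runs, of repeated halving, and of treating bundles of items as interchangeable containers.

*Lower bounds.* The additive gap of the configuration linear program was recently shown to be unbounded [16]. Doron-Arad [6] proved a gap of $\Omega(\log^* OPT)$, and Ripatti [18] proved $\Omega(\sqrt{\log OPT/\log\log OPT})$. So our bound must grow with $LP(D)$, already for $k=1$.

*Bin packing with conflicts.* $k$BP is a special case of bin packing with a partition matroid. For that problem, Doron-Arad, Kulik and Shachnai [7] obtain the error $O(OPT/(\ln\ln OPT)^{1/17})$. Here $OPT$ means $OPT(D_k)$, so the error is nearly linear in $k$. $k$BP is also cutting stock with binary patterns and equal demands. Brandão and Pedroso [5] observed very small integrality gaps in experiments with binary patterns.

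*Electricity division.* Fair load shedding was studied by Oluwasuji, Malik, Zhang and Ramchurn [15]. The work in [3] is continued in [4], where the lower bound on $k$ is still posed as a question. Baghel [2] analyses First-Fit Decreasing for special cases of $k$BP.

## 3 Definitions and Notation

### 3.1 Electricity division

An instance consists of a supply $S$ and a list $D$ of demands $S\ge d_1\ge\dots\ge d_n>0$. We write $[p]=\{1,\dots,p\}$ and $V(A)=\sum_{i\in A}d_i$. A *configuration* is a set $A\subseteq[n]$ with $V(A)\le S$.

A schedule is a probability distribution over configurations. The number $r_{\max}$ is the largest $r$ for which some schedule contains every household with probability at least $r$. Put
$$LP(D)=\min\Bigl\{\sum_A x_A:\ \sum_{A\ni i}x_A\ge 1\ \text{ for all } i\in[n],\ \ x\ge0\Bigr\},$$
where $A$ ranges over the configurations. Rescaling shows that $r_{\max}=1/LP(D)$.

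### 3.2 $k$-times bin packing

A *$k$-times packing* is a list of configurations in which every item occurs exactly $k$ times. The smallest length of such a list is $OPT(D_k)$, and $OPT(D)=OPT(D_1)$. Giving weight $1/k$ to every bin of a packing shows that
$$1\le LP(D)\le OPT(D_k)/k. \tag{1}$$

All constants hidden by $O(\cdot)$ are absolute, and $\log$ has base 2. Running times count arithmetic operations, as in [13].

## 4 On the optimal $k$

Let $K(n)$ be the maximum, over instances with $n$ households, of the smallest $k$ with $k/OPT(D_k)=r_{\max}$. It is proved in [3] that
$$n-1\le K(n)\le 2^{-n}(n+1)^{(n+1)/2}.$$

We use the existence of threshold gates that need large weights. It was proved by Håstad [10] for powers of two and by Alon and Vũ [1] in general. Treating the threshold as one more weight, it reads as follows.

> For every $n$ there is $w\in\mathbb R^n$, with $w\cdot z\ne0$ for all $z\in\{\pm1\}^n$, that has this property: if $w'\in\mathbb Z^n$ and $w'\cdot z$ has the same sign as $w\cdot z$ for all such $z$, then $\|w'\|_\infty\ge W_n$, where $W_n=n^{n/2}2^{-O(n)}$.

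**Theorem 1.** $K(n)=n^{n/2}\,2^{-\Theta(n)}$.

*Proof.* Only the lower bound is new. Let $n$ be large enough that $W_n>1$. By changing signs, perturbing and scaling, we may assume that $w$ has positive integer entries. Let $T$ be their sum.

Take these entries as the demands, and let $S=(T-1)/2$. A set is a configuration exactly when its size is less than $T/2$. No set has size $T/2$, so exactly one of any two complementary sets is a configuration. Each single item fits, since if $w_i>T/2$ then the $i$th unit vector could serve as $w'$.

By linear programming duality,
$$r_{\max}=\min_y\ \max_A\ \sum_{i\in A}y_i,$$
where $y$ ranges over probability vectors and $A$ over configurations. The choice $y=w/T$ shows that $\gamma:=1-2r_{\max}$ is positive.

Take an optimal $y$. Under $y$, every configuration is lighter than its complement by at least $\gamma$. Hence $y\cdot z$ has the sign of $w\cdot z$, and $|y\cdot z|\ge\gamma$, for all $z\in\{\pm1\}^n$. Round each entry of $(n/\gamma)y$ to a nearest integer. This changes each product with $z$ by at most $n/2$, so it preserves all signs. Therefore $W_n\le n/\gamma+1/2\le 2n/\gamma$.

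Finally, suppose that $r_{\max}=k/q$ with $k$ and $q$ positive integers. Then $q\ge2k+1$, so $\gamma\ge1/(2k+1)\ge 1/(3k)$. This gives $k\ge W_n/(6n)$. ∎

## 5 An Additive Approximation Algorithm

In this section we scale the sizes so that $S=1$.

### 5.1 General concepts and techniques

A *plan* $X$ is a finite list of *bins*. Each bin is a configuration $A$ with a weight $x_A\in(0,1]$, and a configuration may occur several times. A bin is *whole* if its weight is 1 and *fractional* otherwise. Define
$$P_X(\ell)=\sum_A x_A\,|A\cap[\ell]|,\qquad N_X(t)=\sum_{A:\,V(A)\ge t}x_A .$$
We call $P_X(\ell)$ a *prefix count*. The total weight of the plan is $N_X(0)$.

Since all items are needed equally often, it is enough to control the prefix counts. The proof is an exchange argument of Gale–Ryser type.

**Lemma 1.** *Suppose that $X$ consists of $q$ whole bins and $P_X(\ell)\ge k\ell$ for all $\ell\in[n]$. Then a $k$-times packing with at most $q$ bins can be found in polynomial time.*

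*Proof.* Let $i$ be the first item that occurs fewer than $k$ times. Since $P_X(i)\ge ki$, some item $j<i$ occurs more than $k$ times. Hence some bin contains $j$ but not $i$. Replace $j$ by $i$ in that bin, which does not increase its size.

All items before $i$ still occur at least $k$ times, and the prefix counts for $\ell\ge i$ are unchanged. So the hypothesis still holds. After at most $kn$ steps every item occurs at least $k$ times, and we delete the surplus copies. ∎

To change weights we use the Lovett–Meka theorem [14], in the deterministic form of Levy, Ramadas and Rothvoss [13, Theorem 1]. Applied to the vectors $\pm v_s$, it gives the following.

> Let $x\in[0,1]^N$, $v_s\in\mathbb R^N$ and $\lambda_s\ge0$, with $\sum_s e^{-\lambda_s^2/16}\le N/64$. In polynomial time one can find $x'\in[0,1]^N$ with at least $N/2$ integral coordinates and $|v_s\cdot(x'-x)|=O(\lambda_s\|v_s\|_2)$ for all $s$.

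Apply this to the fractional coordinates for as long as more than $M/2^{10}$ of them remain. At most ten applications give the next lemma.

**Lemma 2.** *Let $x\in[0,1]^M$, $v_s\in\mathbb R^M$ and $\lambda_s\ge0$, with $\sum_s e^{-\lambda_s^2/16}\le M/2^{16}$. In polynomial time one can find $x'\in[0,1]^M$ with at most $M/2^{10}$ fractional coordinates and $|v_s\cdot(x'-x)|=O(\lambda_s\|v_s\|_2)$ for all $s$.*

We call $e^{-\lambda_s^2/16}$ the *price* of constraint $s$. With $\lambda_s=0$ we *preserve* $v_s\cdot x$ exactly, at price 1. Bins whose weight becomes 0 are discarded.

We shall often sort the bins, cut the list into *runs* of $g$ consecutive bins (the last may be shorter), and preserve the weight of each run. The weight of any initial or final segment of the list then changes by at most $g$.

The last tool says that a few items can leave free space of only a few orders of magnitude. It is a form of a lemma of Goemans (see [17]), and is proved in Appendix A. A *dyadic interval* is an interval $[2^s,2^{s+1})$ with $s\in\mathbb Z$.

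**Lemma 3.** *Let $p\ge2$. The positive numbers of the form $1-V(H)$, where $H\subseteq[p]\cap[n]$, meet only $O(p\log p)$ dyadic intervals.*

We now give two ways to halve the number of fractional bins. The first adds no weight and slightly reduces the prefix counts. Its losses form a geometric series, so we can afford any number of rounds. The second loses nothing in the prefix counts and adds constant weight. We shall need only $O(1+\log LP(D))$ rounds of it.

### 5.2 Halving without additional bins

**Lemma 4.** *There are absolute constants $M_1$ and $C_1$ with the following property. Given a plan $X$ with $M\ge M_1$ fractional bins, one can find in polynomial time a plan $X'$ that has the same total weight, has at most $M/2$ fractional bins, and satisfies*
$$P_{X'}(\ell)\ge P_X(\ell)-C_1M^{-1/5}\,\ell\qquad\text{for all }\ell\in[n].$$

The difficulty is that $n$ may be arbitrarily large compared with $M$. We therefore control only the first $M^2$ items directly. For the other items we control the distribution of the room left for them, and then pack them anew.

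*Proof.* Whole bins are left unchanged, so assume that all $M$ bins are fractional. Put
$$a=\lceil M^{1/5}\rceil,\qquad b=a^3,\qquad m=M^2,\qquad g=2^{18}.$$
The items in $[m]$ form the *head*, and the others, if any, form the *tail*. Let $c_p(A)=1-V(A\cap[p])$. The *room* of a bin is $c(A)=c_m(A)$.

**Step 1: Partitioning the bins into classes.** Call $A$ *tight* if it contains an item $i\in(b,m]$ with $d_i\ge2c(A)$, and *loose* otherwise.

The loose bins with room 0 form one class. The other loose bins are classified by the value of $\lfloor\log_{1+1/a}c(A)\rfloor$. A loose bin satisfies
$$c(A)\le c_b(A)\le(2m+1)\,c(A).$$
By Lemma 3, the positive rooms of loose bins therefore meet $O(b\log^2M)$ dyadic intervals. Each such interval accounts for $O(a)$ classes. So there are $O(ab\log^2M)=o(M)$ loose classes.

For a tight bin, let $\sigma(A)$ be its first item after $a$. This item is in the head, and $d_{\sigma(A)}\ge2c(A)$. Each tight class will have a *threshold* $\theta$.

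- The tight bins with $\sigma(A)\le b$ form a single class, called *special*, with $\theta=d_b$.
- For any other tight bin, let $\theta$ be the largest power of two not exceeding $d_{\sigma(A)}$. These bins are classified by $\theta$.

In both cases
$$c(A)\le\theta\le d_{\sigma(A)}. \tag{2}$$
For the special class, the first inequality holds because $A$ contains an item $i>b$ with $d_i\ge 2c(A)$.

A tight bin also satisfies $d_{\sigma(A)}\le c_a(A)\le(m+1)d_{\sigma(A)}$. By Lemma 3 there are only $O(a\log^2M)$ tight classes.

**Step 2: Rounding the weights.** Put $\eta=M^{-3/4}$. The integers $\lceil(1+\eta)^h\rceil\le m$, for $h=0,1,2,\dots$, are called *checkpoints*. Apply Lemma 2 with the following constraints.

1. Sort each class by room and cut it into runs of $g$ bins. For each run, preserve both $\sum x_A$ and $\sum x_Ac(A)$. The price is at most $2M/g+o(M)$.
2. Preserve the prefix count at each checkpoint. The price is $O(M^{3/4}\log M)$.
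3. For each $\ell\in[m]$, let $\ell_0$ be the last checkpoint not exceeding $\ell$. Use the vector $(|A\cap(\ell_0,\ell]|)_A$ with $\lambda=4\sqrt{\ln m}$. These constraints have total price 1.

For large $M_1$ the prices sum to at most $M/2^{16}$. Let $x'$ be the new weights. Every class keeps its total weight.

Since $\ell-\ell_0\le\eta\ell$, the vector in item 3 has norm at most $M^{-1/4}\ell$. So for $\ell\le m$ the prefix count changes by $O(M^{-1/4}\sqrt{\log M}\,\ell)=O(\ell/a)$.

**Step 3: Making room in the tight classes.** In each tight class, select bins of total new weight $g$, starting from the smallest room. If the class has less weight, select all of it. At most one bin per class has to be split into two copies for this purpose. Delete $\sigma(A)$ from every selected bin. By (2), its room becomes at least $\theta$.

We claim that, in each tight class and for each $t\ge0$, the weight of the bins with room greater than $t$ is now at least what it was in $X$. For $t\ge\theta$ the old weight is 0, by (2). Let $t<\theta$. If all bins with room at most $t$ were selected, then the entire class now has room greater than $t$. Otherwise, bins of total weight $g$ have moved from room at most $t$ to room greater than $t$. This makes up for the loss of at most $g$ in Step 2, and proves the claim.

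The deletions in the special class reduce a prefix count by at most $g$, and only when $\ell>a$. The other deletions reduce it by $O(a\log^2M)$, and only when $\ell>a^3$. Both losses are $O(\ell/a)$.

**Step 4: Comparing the rooms.** For $t\ge 0$ let
$$\Phi(t)=\sum_A x_A\min\{c(A),t\}$$
in the original plan. Let $\Phi'(t)$ be the same sum for the bins and weights after Step 3. We claim that
$$\Phi'(t)\ge\Phi(t)-gt/a. \tag{3}$$

Integrating the claim of Step 3 over $[0,t]$ shows that the contribution of each tight class has not decreased.

Consider a run of loose bins, with smallest room $u$ and largest room $u'$. If $t\le u$ or $t\ge u'$, its contribution is unchanged, because of the two preserved sums. At most one loose run has $u<t<u'$. For this run $t-u\le u/a\le t/a$, and its contribution changes by
$$\Bigl|\sum(x'_A-x_A)\bigl(\min\{c(A),t\}-u\bigr)\Bigr|\le gt/a.$$
This proves (3).

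**Step 5: Repacking the tail.** For a tail item $i$, let $f_i$ be the total weight of the bins of $X$ that contain it, and put $f'_i=\max\{0,f_i-g/a\}$. For every set $I$ of tail items,
$$\sum_{i\in I}f_id_i=\sum_Ax_AV(A\cap I)\le\Phi(V(I)). \tag{4}$$

Remove all tail items from the new bins. Build a network on these bins and on the tail items with $f_i'>0$, with the following arcs:

- from the source to bin $A$, with capacity $x'_Ac(A)$;
- from bin $A$ to item $i$, with capacity $x'_Ad_i$;
- from item $i$ to the sink, with capacity $f'_id_i$.

Consider a cut, and let $I$ be the set of items on its sink side. Its capacity is at least $\Phi'(V(I))+\sum_{i\notin I}f'_id_i$. By (3) and (4), this is at least $\sum_if'_id_i$. So a maximum flow saturates all arcs into the sink. Dividing the flow from $A$ to $i$ by $x'_Ad_i$, and using 0 when $f'_i=0$, we get numbers $y_{A,i}\in[0,1]$ with
$$\sum_{i>m} d_iy_{A,i}\le c(A),\qquad \sum_Ax'_Ay_{A,i}=f'_i .$$

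We round these numbers down along the size order, in the spirit of [20]. Give bin $A$ the set $T_A$ of tail items defined by
$$|T_A\cap[\ell]|=\Bigl\lfloor\sum_{m<i\le\ell}y_{A,i}\Bigr\rfloor\qquad\text{for all }\ell\in[n].$$
This defines a set because the right side increases in steps of 0 or 1. With $d_{n+1}=0$, summation by parts gives
$$V(T_A)=\sum_\ell(d_\ell-d_{\ell+1})\,|T_A\cap[\ell]|\le\sum_{i>m}d_iy_{A,i}\le c(A).$$
So every new bin is a configuration. These bins form $X'$.

For $\ell>m$, the prefix count loses $O(m/a)$ in the head, at most $g\ell/a$ from replacing $f$ by $f'$, and at most $M\le\ell/M$ from the floors. Hence the loss is $O(\ell/a)$ for every $\ell$. The number of fractional bins is at most $M/2^{10}+O(a\log^2M)$, which is at most $M/2$ for large $M_1$. ∎

### 5.3 Halving with a constant number of additional bins

We first need a lemma on filling slots without creating many fractions. It is proved in Appendix B.

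**Lemma 5.** *Consider finitely many slots and guests, each with a nonnegative size and a weight in $(0,1]$. Let $F$ be the number of them whose weight is less than 1. Suppose that, for every $t\ge0$, the guests of size at least $t$ outweigh the slots of size at least $t$ by at most $E$, where $E\ge0$.*

*Then in polynomial time one can reject guests of total weight at most $E+1$, and cut the weight of every slot into pieces, so that:*

1. *each piece is empty or is given to one accepted guest that is no larger than the slot;*
2. *the pieces given to an accepted guest add up to its weight;*
3. *at most $3F$ pieces have weight less than 1.*

**Lemma 6.** *There is an absolute constant $C_2$ with the following property. Given a plan $X$ with $M$ fractional bins, one can find in polynomial time a plan $X'$ with at most $M/2$ fractional bins such that*
$$P_{X'}(\ell)\ge P_X(\ell)\ \text{ for all }\ell\in[n],\qquad N_{X'}(t)\le N_X(t)+C_2\ \text{ for all }t\ge0.$$

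Items that are large or occur in many bins will stay where they are. The other items of each bin are dealt into 64 parts, which form a plan for a smaller instance. The construction lets any 64 parts share a bin without repeating an item. We round the parts recursively. Their errors are cheap, because 32 parts always fit into one bin.

*Proof.* We use induction on $n$. The statement is invariant under scaling, so the induction hypothesis applies to any bin capacity. As before, assume that all $M$ bins are fractional.

We shall fix constants $g$, $M_2$ and $C_2\ge M_2$, in this order. No constant hidden in this proof depends on $C_2$. If $n=0$, discard all bins. If $M\le M_2$, raise all weights to 1. Otherwise proceed as follows.

**Step 1: Levels.** Cut $[n]$ into consecutive *levels* $0,1,2,\dots$. Level $j$ takes the next $2^j$ items, or all remaining items if there are fewer. It also takes all further items of size greater than $2^{-j-1}$.

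Thus items of level $j$ have size at most $2^{-j}$, and a configuration contains at most $3\cdot2^j$ of them. Every level $j$ except the last has at least $2^j$ items.

Let $\rho_i$ be the number of bins that contain $i$. An item of level $j$ is *light* if $j\ge6$ and $\rho_i<2^{j/2}$. All other items are *heavy*. Light items have size at most $1/64$, and only $O(\log M)$ levels contain heavy items. Also,
$$\sum_{i\text{ of level }j}\rho_i\le3\cdot2^jM. \tag{5}$$

**Step 2: The smaller instance.** Cut the ordered list of light items into blocks $B_1,\dots,B_p$ of 64 items, leaving fewer than 64 at the end. The instance $D^*$ has capacity $1/32$. Its items are *tokens* $2,\dots,p$, where token $s$ has the size of the largest item of $B_s$.

In each bin $A$, replace every item of $B_s$, for $s<p$, by a copy of token $s+1$. Delete the other light items. This does not increase any size. List the tokens of $A$ in order, and deal them cyclically into 64 possibly empty parts $A^1,\dots,A^{64}$.

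A token occurs at most 64 times in the list, and its copies are consecutive. So no part repeats a token. The first token of a part has size at most $1/64$. Each later token is at most the average of the 64 list entries that end with it, and these windows are disjoint. Hence $V(A^h)\le1/64+1/64$, and each part is a configuration of $D^*$.

Give each part $A^h$ the weight $x_A$. This yields a plan $Y$ for $D^*$ with $64M$ fractional bins. Ten applications of the induction hypothesis give a plan $Y'$ with at most $M/16$ fractional bins and
$$P_{Y'}\ge P_Y,\qquad N_{Y'}\le N_Y+10\,C_2. \tag{6}$$

**Step 3: Rounding the original weights.** Scan the heavy items of each level $j$ in order. Declare the current item a *checkpoint* when the sum of $\rho_i$ since the previous checkpoint reaches $g2^{9j/8}$. The last heavy item of each level is also a checkpoint. Apply Lemma 2 to $x$ with the following constraints.

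1. Sort the bins in 65 ways: by $V(A)$, and by $V(A^h)$ for each $h$. In each order, preserve the weights of runs of $g$ bins. The price is at most $65(M/g+1)$.
2. For each checkpoint $\ell_0$, preserve the weighted number of heavy items in $[\ell_0]$. By (5), the price is at most $(3M/g)\sum_j2^{-j/8}+O(\log M)$.
3. For each heavy item of level $j\ge6$, use its incidence vector with $\lambda=4\sqrt{j+\ln g}$. By (5), level $j$ has at most $3\cdot2^{j/2}M$ such items. So the price is at most $(3M/g)\sum_j2^{j/2}e^{-j}$.

Both series converge. Fix $g$, and then $M_2$, so that the total price is at most $M/2^{16}$ whenever $M>M_2$. Let $x'$ be the resulting weights.

Let $\ell$ be an item of level $j$. The heavy items of $[\ell]$ that follow the last checkpoint in $[\ell]$ (all of them, if there is none) belong to level $j$. They satisfy $\sum\rho_i<g2^{9j/8}$. If $j<6$, their weighted number therefore changes by $O(1)$. If $j\ge6$, each of them has $\sqrt{\rho_i}\le2^{-j/4}\rho_i$, so the change is at most
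$$O(\sqrt j)\sum\sqrt{\rho_i}=O\bigl(\sqrt j\,2^{7j/8}\bigr).$$
In both cases the heavy items lose $O(2^{0.9j})$ in the prefix count at $\ell$.

**Step 4: Assembling the bins.** Each bin $A$ with $x'_A>0$ keeps its heavy items and offers 64 slots. They have sizes $V(A^1),\dots,V(A^{64})$, and each has weight $x'_A$. The guests are the bins of $Y'$.

By constraint 1, the slots of size at least $t$ have weight at least $N_Y(t)-64g$. Together with (6), this lets us apply Lemma 5 with
$$E=10\,C_2+64g,\qquad F\le 64\cdot M/2^{10}+M/16=M/8 .$$

For each $A$, lay the pieces of each of its slots along the interval $[0,x'_A)$. Take the common refinement of these 64 partitions. Each resulting subinterval gives a new bin, whose weight is the length of the subinterval. This bin contains the heavy items of $A$ and at most one guest in each position $h\in[64]$.

Turn token $s$ of the guest in position $h$ into the $h$th item of $B_s$. Different positions produce different items, and no size increases. So the new bin is a configuration of size at most $V(A)$.

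If all pieces in the slots of $A$ have weight 1, then $A$ yields one whole bin. Otherwise the number of bins it yields is at most the number of its pieces of weight less than 1, since a slot with $u$ pieces contributes $u-1$ cut points. So we get at most $3F$ fractional bins.

Next we pack the rejected guests, turning tokens into items by the same rule. Those of weight 1 are packed 32 at a time into whole bins. A rejected guest of weight $w<1$ gets its own bin of weight $w/32$, with a copy of the guest in each of the positions $1,\dots,32$. All these bins are configurations. Their total weight is at most $(E+1)/32+1$, and at most $F$ of them are fractional. Altogether there are at most $4F\le M/2$ fractional bins.

**Step 5: Restoring the prefix counts.** The weighted number of items of $B_s$ in the new bins equals the weighted number of copies of token $s$ in $Y'$.

Let $\ell$ have level $j$, and let $B_1,\dots,B_s$ be the blocks contained in $[\ell]$, where possibly $s=0$. By (6), the new weighted number of light items in $[\ell]$ is at least the old weighted number of items in $B_1\cup\dots\cup B_{s-1}$. Fewer than 128 light items of $[\ell]$ lie outside this union, and each has $\rho_i<2^{j/2}$. Together with Step 3, the total loss at $\ell$ is $O(2^{0.9j})$.

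Let $R$ consist of the first $\lceil2^{0.9j}\rceil$ items of each level $j$, or the whole level if it is shorter. Then $V(R)\le2\sum_j2^{-0.1j}=O(1)$, so Next-Fit packs $R$ into $O(1)$ bins.

If $\ell$ has level $j\ge1$, then level $j-1$ alone gives $|R\cap[\ell]|\ge2^{0.9(j-1)}$. For $j=0$ we have $|R\cap[\ell]|\ge1$. Hence a constant number of copies of the packing of $R$ restores every prefix count. We add these $O(1)$ whole bins and obtain $X'$.

**Step 6: The added weight.** Bins obtained from $A$ have size at most $V(A)$ and total weight $x'_A$. Using the runs in the order of $V(A)$, we get
$$N_{X'}(t)\le N_X(t)+g+\frac{E+1}{32}+O(1)=N_X(t)+\frac{10}{32}\,C_2+O(1).$$
The last term does not depend on $C_2$. So the right side is at most $N_X(t)+C_2$ once $C_2$ is large enough, which completes the induction.

*Running time.* A call makes ten recursive calls, each with at most $n/64$ items and at most $64M$ fractional bins. The depth is at most $1+\log_{64}n$. So there are $O(n)$ calls, each with $O(nM)$ fractional bins. A call on $M'$ fractional bins returns at most $3M'/2+C_2$ bins. The total time is therefore polynomial. ∎

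### 5.4 The algorithm

**Theorem 2.** *There are an absolute constant $C$ and a deterministic algorithm, polynomial in the input size and in $k$, that finds for every $D$ and $k\ge1$ a $k$-times packing with at most*
$$k\cdot LP(D)+C\log\bigl(2\,LP(D)\bigr)\ \le\ OPT(D_k)+C\log\bigl(2\,OPT(D)\bigr)$$
*bins.*

*Proof.* Write $L=LP(D)$, so that $1\le L\le n$. A feasible solution of the linear program with value at most $(1+\varepsilon)L$ can be found in time polynomial in the input size and $1/\varepsilon$; see [7, Lemma 3.1], applied with singleton groups. The algorithm is as follows.

1. Using $\varepsilon=1/(kn)$, find a feasible solution of value $\hat L\le L+1/k$.
2. Multiply it by $k+1/\hat L$. Split the weight of each configuration into whole bins and at most one fractional bin.
3. Apply Lemma 4 while more than $M^*=\max\{M_1,(8C_1\hat L)^5\}$ bins are fractional.
4. Apply Lemma 6 until no bin is fractional.
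5. Apply Lemma 1.

After step 2, the total weight is $k\hat L+1\le kL+2$. The prefix count at $\ell$ is at least $(k+1/\hat L)\ell$.

Step 3 keeps the total weight. In its successive rounds the numbers of fractional bins exceed $M^*$ and drop by a factor of at least two. So the total loss at $\ell$ is at most
$$C_1(M^*)^{-1/5}\,\ell\sum_{h\ge0}2^{-h/5}\ \le\ 8C_1(M^*)^{-1/5}\,\ell\ \le\ \ell/\hat L .$$
Every prefix count is thus still at least $k\ell$.

Step 4 takes at most $1+\log M^*=O(\log(2L))$ rounds. Each round adds weight at most $C_2$ and decreases no prefix count. Step 5 therefore returns a $k$-times packing with at most $kL+O(\log(2L))$ bins. The second bound follows from (1). ∎

**Remark.** For bounded $OPT(D)$ the error is constant. It cannot be made zero for any fixed $k$, unless P = NP. Indeed, take an instance of PARTITION in which no item exceeds half of the total, and let $S$ be half of the total. Then $OPT(D)\le3$, and $OPT(D_k)=2k$ holds exactly when some subset has size $S$.

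## 6 Application to Fair Electricity Distribution

Theorem 1 shows that exact optimality may need an enormous $k$. For near-optimality, the required $k$ does not depend on the instance at all.

**Theorem 3.** *Let $C$ be the constant of Theorem 2.*

1. *For every instance and every $k$, the packing of Theorem 2 connects each household for at least $(1-2C/k)\,r_{\max}$ of the time.*
2. *For every instance and every number $q$ of equal time slots, some schedule connects each household in at least $q\,r_{\max}-(2C+1)$ slots.*
3. *For every $\varepsilon\in(0,1/2)$ there is an instance on which $k/OPT(D_k)\ge(1-\varepsilon)r_{\max}$ requires $k\ge1/(2\varepsilon)-1$.*

*Proof.* Let $L=1/r_{\max}$. Since $\log(2L)\le2L$, Theorem 2 uses at most $(k+2C)L$ bins. The connection time is therefore at least $\frac{k}{k+2C}\,r_{\max}$, which proves part 1.

For part 2, take $k=\lfloor q\,r_{\max}-2C\rfloor$. If $k\le0$ there is nothing to prove. Otherwise the packing has at most $q$ bins.

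For part 3 we use an example from [3]. Take $n\ge1/\varepsilon$ households of demand 1 and $S=n-1$. Then $r_{\max}=1-1/n\ge1-\varepsilon$. No bin contains every item, so $OPT(D_k)\ge k+1$. The required inequality thus gives $k/(k+1)\ge(1-\varepsilon)^2\ge1-2\varepsilon$, that is, $k+1\ge1/(2\varepsilon)$. ∎

## 7 Conclusion and Future Directions

The additive guarantee $O(1+\log OPT(D))$ of ordinary bin packing holds for $k$BP, uniformly in $k$. For electricity division with fixed demands and supply, the worst-case value of $k$ is $\Theta(1/\varepsilon)$ for a $(1-\varepsilon)$-approximation, and $n^{n/2}2^{-\Theta(n)}$ for the exact optimum.

The following questions remain open.

1. Our constants are large, and the algorithm is not meant for direct use. What is the smallest constant in part 2 of Theorem 3?
2. Lemma 1 uses the fact that all households have the same entitlement. Can every schedule, with arbitrary connection times, be implemented in $q$ equal slots so that each household loses $O(1)$ slots?
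3. Can the logarithm in Theorem 2 be reduced? This would improve the best known bound for ordinary bin packing.

## Appendix A: Proof of Lemma 3

Pad the list of sizes with zeros if $p>n$. Suppose that the numbers meet $N\ge 1$ dyadic intervals. Taking a number from every second one of these intervals, we get $q\ge N/2$ positive numbers $u_1,\dots,u_q$ with $u_h\ge2u_{h+1}$. Each has the form $u_h=e_h\cdot(1,d_1,\dots,d_p)$ with $e_h\in\{0,\pm1\}^{p+1}$.

Consider the polyhedron
$$\bigl\{z\in\mathbb R^{p+1}:\ z\ge0,\ \ e_q\cdot z=1,\ \ (e_h-2e_{h+1})\cdot z\ge0\ \text{ for all }h<q\bigr\}.$$
It contains $(1,d_1,\dots,d_p)/u_q$ and lies in the nonnegative orthant, so it has a vertex $z^*$. This vertex solves a nonsingular square system whose coefficients and right sides are integers of absolute value at most 3. By Cramer's rule, its coordinates are at most $3^{p+1}(p+1)!$. Hence
$$2^{q-1}\le e_1\cdot z^*\le(p+1)\,3^{p+1}(p+1)!,$$
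and so $N=O(p\log p)$. ∎

## Appendix B: Proof of Lemma 5

Process the guests in non-increasing order of size. A slot is *available* if it is at least as large as the current guest. It is *fresh* if its remaining weight is 1, and *broken* if its remaining weight lies strictly between 0 and 1. Use the first of the following rules that applies.

1. If the available slots have less remaining weight in total than the guest needs, reject the guest.
2. If the guest has weight 1 and a fresh slot is available, give it that slot.
3. Serve the guest from the available broken slots, exhausting each before starting the next. If they do not suffice, take the rest from one available fresh slot.

At the end, the remaining weight of each slot, if positive, becomes an empty piece.

*The rejected weight.* Consider the last rejection, and let $t$ be the size of that guest. At that moment the slots of size at least $t$ have remaining weight less than 1. The rest of their weight has gone to accepted guests of size at least $t$. All rejected guests also have size at least $t$. So their total weight is at most $E+1$.

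*The number of pieces.* A fresh slot can be broken only by a guest of weight less than 1, and each such guest breaks at most one. Including the slots that are broken initially, at most $F$ slots are ever broken.

Each piece of weight less than 1 is of one of three kinds:

- the last piece of a slot that was broken;
- the last piece given to a guest of weight less than 1;
- the last piece given to a guest of weight 1 under rule 3.

There are at most $F$ pieces of each of the first two kinds. A guest of weight 1 served under rule 3 uses at least two broken slots, so it exhausts one of them. Hence there are also at most $F$ pieces of the third kind. ∎
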